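# LIMIT SETS IN THE MEAN FOR STOCHASTIC APPROXIMATION WITH STABLE AND FRACTIONAL NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A stochastic approximation scheme with a dissipative Lipschitz drift is perturbed by rotationally symmetric α-stable noise (1 < α < 2), fractional Gaussian noise, martingale noise and a vanishing error. For stepsizes of order $n^{-\kappa}$, $\frac12<\kappa\le\frac1\alpha$, we ask for the smallest closed set to which all such schemes converge in mean. If the gain of the stable noise is only bounded and adapted, this set is the whole global attractor of the o.d.e., and a single scheme can have every probability measure on it as a limit law. If the gain is uniformly invertible and the o.d.e. has finitely many chain components, it is the smallest attractor containing the components that pass an explicit integral test. Linearly unstable equilibria of a $C^1$ drift fail the test, but some degenerate saddles pass it. We also construct a gradient scheme for a Morse function, driven by stable noise alone through deterministic rank one gains, whose gradient does not tend to zero in probability.

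**Key words:** stochastic approximation, heavy tailed noise, long range dependence, convergence in mean, chain recurrence, avoidance of traps

## 1 Introduction

Anantharam and Borkar [1] introduced the following iteration in $\mathbb R^d$:

$$x_{n+1}=x_n+a(n)\big[h(x_n)+M_{n+1}+R(n)B_{n+1}+D(n)S_{n+1}+\zeta_{n+1}\big].\tag{1}$$

We take $x_0$ deterministic and all processes adapted to a filtration $\{\mathcal F_n\}$. For a constant $\bar C\ge1$, we assume:

- $h$ is Lipschitz, with constant $\Lambda$.
- The $B_n$ are the unit increments of a $d$-dimensional fractional Brownian motion with Hurst parameter $\nu\in(0,1)$. The matrices $R(n)$ are deterministic, with $\|R(n)\|\le\bar C$.
- The $S_n$ have a common rotationally symmetric α-stable law, $1<\alpha<2$, and $S_{n+1}$ is independent of $\mathcal F_n$. The *gains* $D(n)$ are $\mathcal F_n$-measurable matrices with $\|D(n)\|\le\bar C$.
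- $E[M_{n+1}|\mathcal F_n]=0$ and $E[\|M_{n+1}\|^2|\mathcal F_n]\le\bar C(1+\|x_n\|^2)$.
- $\|\zeta_n\|\le\bar C$ and $\zeta_n\to0$ a.s.
- The stepsizes $a(n)\in(0,1]$ are non-increasing and $\Theta(n^{-\kappa})$, with $\frac12<\kappa\le\frac1\alpha$.

This range of κ is the part of the range in [1] where $\sum_na(n)^\alpha=\infty$, so that the stable noise can produce jumps of order one forever.

Let Φ be the flow of the o.d.e.

$$\dot x(t)=h(x(t)).\tag{2}$$

We assume throughout that, for some $C_0,\beta>0$,

$$\|\Phi_tx\|\le C_0(1+e^{-\beta t}\|x\|),\qquad t\ge0,\ x\in\mathbb R^d.\tag{3}$$

This follows from the stability test of [7] used in [1], and also from $\langle h(x),x\rangle\le C-\beta\|x\|^2$. The points whose two-sided orbit is bounded then form a compact connected set $\mathcal A$, the *global attractor*, which attracts bounded sets uniformly.

We regard $h$, $x_0$, $\{a(n)\}$, $\bar C$ and the laws of $B$ and $S$ as fixed *data*. A *scheme* is any choice of $M,R,D,\zeta$ as above. It is *elliptic* if also $\|D(n)^{-1}\|\le\bar C$ for all $n$. A *rule* for $\zeta_{n+1}$ or $D(n)$ specifies it as a function of the history up to time $n$. A scheme *converges in mean* to a set $A$ if $E[\operatorname{dist}(x_n,A)^\xi]\to0$ for all $\xi\in[1,\alpha)$.

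The main theorem of [1] gives convergence in mean to a globally asymptotically stable equilibrium. Our question is what takes the place of that equilibrium in general: *what is the smallest closed set to which every scheme converges in mean?*

The classical almost sure theory [2] suggests the chain recurrent set. In the same spirit, item 1 of section 7 of [1] states without proof that the iterates converge in mean to $\{\langle\nabla V,h\rangle=0\}$ whenever $V$ is a coercive Liapunov function. Both answers fail for the present stepsizes.

**Theorem 1** (a) Every scheme converges in mean to $\mathcal A$.

(b) There are rules for $D(n)\in\{0,I\}$ and for $\zeta_n$, with $\|\zeta_n\|$ bounded by a deterministic null sequence, such that for every scheme using them, the weak limit points of the laws of $x_n$ are exactly the probability measures on $\mathcal A$.

For a double well, for example, the iterate can be found halfway down a slope, at deterministic times, with probability tending to one. Section 5 shows that the statement in [1] also fails for a Morse gradient scheme with deterministic gains and $M=R=\zeta=0$. The main theorem of [1] is unaffected.

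For elliptic schemes the answer depends on the geometry of the basins. Write $x\rightsquigarrow y$ if, for all $\epsilon,T>0$, there are points $x=y_0,\dots,y_m=y$, $m\ge1$, and times $s_i\ge T$ with $\|\Phi_{s_i}y_i-y_{i+1}\|<\epsilon$. The chain recurrent set $\mathcal C:=\{x:x\rightsquigarrow x\}$ splits into classes of mutually related points, called *components*. If (2) has a strict Liapunov function and finitely many equilibria, the components are these equilibria. An *attractor* is a compact invariant set that uniformly attracts a neighbourhood of itself.

For a component $K$, put

$$W(K):=\{z:\operatorname{dist}(\Phi_tz,K)\to0\text{ as }t\uparrow\infty\},\qquad q_K(x):=\int_{\mathbb R^d\setminus W(K)}\frac{dz}{\|z-x\|^{d+\alpha}}.$$

Call $K$ *sticky* if

$$\int q_K\,d\mu<\infty\quad\text{for some Φ-invariant probability measure }\mu\text{ on }K.\tag{4}$$

A component that is an attractor is sticky. When there are finitely many components, the set

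$$\Gamma:=\{y:K\rightsquigarrow y\text{ for some sticky }K\}$$

is the smallest attractor containing all the sticky ones (see the appendix).

**Theorem 2** Suppose (2) has finitely many components.

(a) Every elliptic scheme converges in mean to Γ.

(b) There are $c>0$ and a rule for $\zeta_n$, with $\|\zeta_n\|$ bounded by a deterministic null sequence, such that every elliptic scheme using it satisfies

$$\limsup_{n\uparrow\infty}P(\|x_n-y\|<\epsilon)\ge c\qquad\text{for all }y\in\Gamma,\ \epsilon>0.$$

**Corollary** Suppose (2) has finitely many components. All elliptic schemes converge in mean to $\mathcal C$ if and only if every sticky component is an attractor. In that case they all converge in mean to the union of the attracting components.

The set Γ depends only on the flow and on α. In particular, it does not depend on ν or κ. Three cases illustrate the test.

1. *Linearly unstable equilibria:* If $W(K)$ is Lebesgue null, then $q_K\equiv\infty$. For $C^1$ drifts, the centre-stable manifold theorem puts in this class every one-point component at which the linearization has an eigenvalue of positive real part. Thus elliptic gradient schemes for a Morse function converge in mean to the local minima, however slowly $\zeta_n$ vanishes.

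2. *Flat pieces:* If $W(K)$ contains a neighbourhood of some equilibrium in $K$, then $K$ is sticky. A flat shoulder of an otherwise increasing potential on the line is therefore sticky without being an attractor.

3. *Degenerate saddles:* Let $K=\{p\}$, and suppose that a fraction $\Theta(r^s)$ of the ball of radius $r$ about $p$ lies outside $W(K)$ as $r\downarrow0$. (The exponent $s$ is the stability index of [17].) Then $K$ is sticky exactly when $s>\alpha$. Section 6 realizes every $s>0$ at an isolated saddle of a gradient system.

The closest earlier work concerns metastability under small Lévy noise. Imkeller and Pavlyukevich [12] studied exit times by separating rare large jumps from a small remainder, and we use their device. Pavlyukevich [14], [15] treated decreasing noise for one-dimensional potentials with nondegenerate critical points. He found a limit law on the minima when the cooling is slow, which corresponds to $\kappa<1/\alpha$. Högele and Pavlyukevich [11] treated Morse–Smale systems with constant noise intensity. For an attractor, the integral in (4) is their exit rate. Wang and Rhee [18] study constant stepsize heavy tailed gradient descent in several dimensions. The new point in Theorem 2 is that the exit rate integral, evaluated on non-attracting components, gives a necessary and sufficient condition. No hyperbolicity or Markov property is needed.

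For the noise models of [1], Chandak et al. [9] give finite time bounds when the drift is strongly monotone, so that $\mathcal A$ is a point. Benaïm and Schreiber [3] allow the o.d.e. approximation to hold only in a weak sense, but their conclusions concern time averages and not the law of $x_n$. Classical results on avoidance of traps [8], [16] assume finite variance and a summability condition on any error term. Theorem 1(b) has a topological analogue in [4]: the action of a homeomorphism on probability measures is always chain mixing.

Sections 2 and 3 contain the deterministic and probabilistic estimates. Section 4 proves Theorems 1 and 2. Sections 5 and 6 give the two examples, and section 7 describes the scope of the results. The letters $C,c$ denote positive constants that may change from line to line.

## 2 Preliminaries

We use two clocks,

$$t(n):=\sum_{k<n}a(k),\qquad\tau(n):=\sum_{k<n}a(k)^\alpha.$$

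The first measures the motion along (2), and the second the arrival of jumps. The *duration* of an integer interval $[i,j)$ is $t(j)-t(i)$. Call $[n,N)$ a *σ-epoch* if $\sigma\le\tau(N)-\tau(n)\le2\sigma$. Every large integer is the left end of some σ-epoch and the right end of another. Since $a(k)^\alpha\ge c/k$, a σ-epoch has $N\le e^{C\sigma}n$. Hence

$$a(N)\ge ce^{-C\sigma}a(n),\qquad\sigma a(n)^{1-\alpha}\le t(N)-t(n)\le2\sigma a(N)^{1-\alpha}.\tag{5}$$

Put

$$J_k:=a(k)D(k)S_{k+1},\qquad w_k:=a(k)[M_{k+1}+R(k)B_{k+1}]+J_k.$$

The density of $S_n$ lies between two constant multiples of $(1+\|s\|)^{-d-\alpha}$ [5]. Consequently, for $\eta>0$,

$$P(\|J_k\|>\eta\,|\,\mathcal F_k)\le C\eta^{-\alpha}a(k)^\alpha,\qquad E\big[\|J_k\|^2I\{\|J_k\|\le\eta\}\,\big|\,\mathcal F_k\big]\le C\eta^{2-\alpha}a(k)^\alpha.\tag{6}$$

On the event $\|D(k)^{-1}\|\le\bar C$, the conditional density $p_k$ of $J_k$ satisfies

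$$\frac{c\,a(k)^\alpha}{(a(k)+\|z\|)^{d+\alpha}}\le p_k(z)\le\frac{C\,a(k)^\alpha}{\|z\|^{d+\alpha}}.\tag{7}$$

We also need the usual consequence of the discrete Gronwall inequality ([1], Lemma 1; [6], Chapter 2).

**Lemma 1** If $[i,j)$ has duration at most $T$, then

$$\|x_j-\Phi_{t(j)-t(i)}x_i\|\le C_T\Big(a(i)(1+\|x_i\|)+\max_{i<k\le j}\|\zeta_k\|+\max_{i<l\le j}\Big\|\sum_{k=i}^{l-1}w_k\Big\|\Big).$$

A *δ-path* is a Lipschitz curve γ with $\|\dot\gamma-h(\gamma)\|\le\delta$ a.e. We shall need δ-paths with prescribed arrival times.

**Lemma 2** Let $K$ be a component with $K\rightsquigarrow y$, and let $Z$ be a compact set with $z\rightsquigarrow K$ for all $z\in Z$. Given $\delta>0$, there is $T_1$ such that, for every $T\ge T_1$, each $z\in Z$ is joined to $y$ by a δ-path of duration exactly $T$. These paths can be chosen Borel in $z$ and contained in a bounded set independent of $z$ and $T$.

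**Proof** Take a chain with errors less than ε and times $s_i\ge1$. Spreading each error linearly over the preceding unit of time turns it into a $(1+\Lambda)\epsilon$-path. Adding $(1-t)^+v$, with $\|v\|<\epsilon$, moves its starting point by $v$ and gives a $2(1+\Lambda)\epsilon$-path.

Fix $p\in K$. By compactness, finitely many chains thus provide a bounded Borel family of $\frac\delta2$-paths, of bounded duration, from the points of $Z$ to $p$. Fix also a $\frac\delta2$-path from $p$ to $p$, of duration $\ell$, and one from $p$ to $y$.

For large $T$, repeat the loop enough times to obtain a $\frac\delta2$-path γ from $z$ to $y$ of duration $T'\in[T-\ell,T]$. The curve $t\mapsto\gamma(tT'/T)$ has duration $T$ and is a $(\frac\delta2+\frac{C\ell}T)$-path. □

## 3 Noise estimates

The rules constructed below are chosen using the estimates of this section. We therefore need bounds that depend on the data but not on the scheme. Lemmas 3 and 4 are uniform versions of estimates in [1].

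**Lemma 3** Fix $T$. Let $\beta_n$ be the supremum of $\|\sum_{k=i}^{j-1}a(k)R(k)B_{k+1}\|$ over all $[i,j)$ with $i\ge n$ and duration at most $T$. Then $\beta_n\to0$ in every $L^p$, $p<\infty$, uniformly over schemes.

**Proof** Put $\lambda:=\min(2-2\nu,\frac12)$. Then $\|E[B_kB_l^T]\|\le C(1+|k-l|)^{-\lambda}$. Each interval in question has $j-i\le Ci^\kappa$, so the corresponding sum is Gaussian with second moment at most

$$Ca(i)^2(j-i)^{2-\lambda}\le Ci^{-\kappa\lambda}.$$

Hence $E[\beta_n^p]\le C_p\sum_{i\ge n}i^{\kappa-\kappa\lambda p/2}$, which tends to zero for large $p$. □

Let $I(n,T):=\{j\ge n:t(j)-t(n)\le T\}$.

**Lemma 4** Let $1<\xi<\alpha$ and $T>0$.

(a) $E[\max_{j\in I(n,T)}\|x_j\|^\xi]$ is bounded uniformly over $n$ and over schemes.

(b) For each scheme, $\max_{j\in I(n,T)}\|x_j-\Phi_{t(j)-t(n)}x_n\|\to0$ in $L^\xi$.

**Proof** We may increase $T$ so that $C_0e^{-\beta(T-1)}\le\frac14$ and $T\ge2$. Write $|\cdot|_\xi$ for the $L^\xi$ norm, and let $X_n,\Delta_n$ be the $L^\xi$ norms of the maxima in (a) and (b). Conditional Jensen gives $|M_{k+1}|_\xi\le C(1+|x_k|_\xi)$. By induction, $X_n$ is therefore bounded in terms of $n$, $T$ and the data.

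For martingale differences $d_k$, the Burkholder inequality gives $E[\max_l\|\sum_{k\le l}d_k\|^\xi]\le C\sum_kE[\|d_k\|^\xi]$. Apply this to $d_k=a(k)M_{k+1}+J_k$, noting that $\sum a(k)^\xi\le Ta(n)^{\xi-1}$ over the window. Together with Lemmas 1 and 3, it yields

$$\Delta_n\le\epsilon_n(1+X_n)+C\,\Big|\sup_{k>n}\|\zeta_k\|\Big|_\xi,\tag{8}$$

where $\epsilon_n\to0$ uniformly over schemes.

By (3), $X_n\le C_0(1+|x_n|_\xi)+\Delta_n$. So $X_n\le C(1+|x_n|_\xi)$ once $\epsilon_n\le\frac12$. For $m=\max I(n,T)$ and large $n$, (3) and (8) now give

$$|x_m|_\xi\le\tfrac12|x_n|_\xi+C.$$

Iterating this over successive windows proves (a). Part (b) follows from (8) by bounded convergence. □

By (a) and uniform integrability, convergence in mean to a compact set is equivalent to convergence in probability. We also fix a constant $C_*$, depending only on the data, with $\sup_kE\|x_k\|\le C_*$.

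Given $\rho>0$, call $k$ a *jump time* if $\|J_k\|>\rho$, and put

$$\tilde w_k:=w_k-J_kI\{\|J_k\|>\rho\}.$$

For an epoch $[n,N)$ and $T\ge2$, let $G(\rho,T)$ be the event on which:

- (i) $\|\sum_{k=i}^{j-1}\tilde w_k\|\le2\rho$ for every $[i,j)\subset[n,N)$ of duration at most $T$;
- (ii) any two jump times $k<l$ in $[n,N)$ satisfy $t(l)-t(k)>T$.

**Lemma 5** For fixed $\sigma,\rho,T$, we have $P(G(\rho,T))\to1$ as $n\uparrow\infty$, uniformly over σ-epochs $[n,N)$ and over schemes.

**Proof** First consider the martingale noise. Choose $\xi\in(1,\alpha)$ with $\xi>2\alpha-2$, which is possible because $\alpha<2$. By (5), the epoch is covered by $Ca(n)^{1-\alpha}$ intervals of duration at most 2. The maximal inequality in terms of conditional variances ([13], p. 151), subadditivity of $s^{\xi/2}$ and Lemma 4(a) give

$$E\Big[\max_{n\le l<N}\Big\|\sum_{k=n}^la(k)M_{k+1}\Big\|^\xi\Big]\le CE\Big[\Big(\sum_{k=n}^{N-1}a(k)^2(1+\|x_k\|^2)\Big)^{\xi/2}\Big]\le Ca(n)^{1-\alpha+\xi/2}\to0.$$

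By this and Lemma 3, with probability tending to one, the martingale and fractional terms each contribute at most $\rho/3$ to every sum in (i).

Now let $0<\eta<\rho$. By (6), the probability that the epoch contains $k<l$ with $t(l)-t(k)\le T$ and $\|J_k\|,\|J_l\|>\eta$ is at most

$$C\eta^{-2\alpha}\sigma(T+1)a(n)^{\alpha-1}\to0.$$

Outside this event, (ii) holds, and the terms with $\eta<\|J_k\|\le\rho$ contribute at most ρ to every sum in (i).

The remaining terms $J_kI\{\|J_k\|\le\eta\}$ are martingale differences, by symmetry. By (6) and Doob's inequality, their partial sums over the whole epoch stay below $\rho/6$ in norm, except with probability $C\sigma\eta^{2-\alpha}\rho^{-2}$. Let $n\uparrow\infty$ and then $\eta\downarrow0$. □

The next lemma bounds from below the probability that a jump lands in a chosen target.

**Lemma 6** Let $L\ge2C_*$, let $Z_k$ be $\mathcal F_n$-measurable target sets, and put

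$$\theta:=\min\{k\ge n:\|x_k\|\le L,\ x_k+J_k\in Z_k\}.$$

Suppose that $\tau(n')-\tau(n)\ge\sigma$ and that, for $n\le k<n'$,

$$P(x_k+J_k\in Z_k\,|\,\mathcal F_k)\ge b\,a(k)^\alpha\quad\text{on }\{\theta\ge k,\ \|x_k\|\le L\}.$$

Then

$$P(\theta<n')\ge\Big(1-\frac{C_*}L\Big)\frac{b\sigma}{1+b\sigma}.$$

Moreover, if $n$ is large and θ lies in an epoch $[n,N)$ on which $G(\rho,2)$ holds, then

$$\|x_{\theta+1}-(x_\theta+J_\theta)\|\le4\rho.\tag{9}$$

**Proof** For $n\le k<n'$,

$$P(\theta=k)\ge b\,a(k)^\alpha P(\theta\ge k,\|x_k\|\le L)\ge b\,a(k)^\alpha\big(1-C_*/L-P(\theta<n')\big)^+.$$

Summing over $k$ gives the first claim. For the second, (i) gives $\|w_\theta-J_\theta\|\le3\rho$. Also $a(\theta)\|h(x_\theta)+\zeta_{\theta+1}\|\le\rho$ for large $n$, because $\|x_\theta\|\le L$. □

A small error term cannot cancel the jumps, but it can make the iterates follow a curve that jumps with them. Fix $\delta\in(0,\frac13]$ and put

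$$\rho:=\frac\delta{7(1+\Lambda)}.\tag{10}$$

A *reference* consists of $\mathcal F_k$-measurable points $z_k,z_k^+$, defined for $k$ in a possibly random interval, such that

$$\Big\|\frac{z_k^+-z_k}{a(k)}-h(z_k)\Big\|\le2\delta,\qquad z_{k+1}=z_k^++J_kI\{\|J_k\|>\rho\}.\tag{11}$$

The inequality holds for all large $k$ if $z_k^+$ is obtained from $z_k$ by following a δ-path for time $a(k)$ within a fixed bounded set. The associated rule is

$$\zeta_{k+1}:=\Pi\Big[\frac{z_k^+-z_k}{a(k)}-h(x_k)-(x_k-z_k)\Big],\tag{12}$$

where Π is the projection onto the ball of radius $3\delta$ about the origin.

**Lemma 7** The following hold on $G(\rho,2)$, for any subinterval $[i,j)$ of the epoch.

(a) If $e_{k+1}=(1-a(k))e_k+\tilde w_k$ on $[i,j)$, then $\|e_j\|\le\max(\|e_i\|,4\rho)+2\rho$. The same holds for a single coordinate.

(b) If (10)–(12) hold on $[i,j)$ and $\|x_i-z_i\|\le5\rho$, then $\|x_j-z_j\|\le7\rho$.

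**Proof** (a) Solve the recursion on a block $[l,m)$ of duration at most 2. The weights of the $\tilde w_k$ are non-decreasing in $k$ and lie in $[0,1]$. Summation by parts and (i) therefore give

$$\|e_m\|\le e^{-(t(m)-t(l))}\|e_l\|+2\rho.$$

The bound $\max(\|e_i\|,4\rho)$ is thus preserved across blocks of duration between 1 and 2. A final shorter block adds at most $2\rho$.

(b) Put $e_k:=x_k-z_k$. If $\|e_k\|\le7\rho$, the argument of Π has norm at most $2\delta+7(1+\Lambda)\rho=3\delta$. The projection is then inactive, and (1) gives the recursion in (a). The claim follows by induction. □

## 4 Main results

**Proof of Theorem 1:** (a) Given $\epsilon>0$, choose $L$ with $C_*/L<\epsilon$. Choose $T$ such that $\Phi_t$ maps the ball of radius $L$ into the ε-neighbourhood of $\mathcal A$ for all $t\ge T$. For large $N$, take $n$ with $t(N)-t(n)\in[T,T+1]$. Lemma 4(b) then gives $\limsup_NP(\operatorname{dist}(x_N,\mathcal A)>2\epsilon)\le\epsilon$.

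(b) Let $\mu_1,\mu_2,\dots$ run through a countable dense set of probability measures on $\mathcal A$, each appearing infinitely often. We define the rules on successive disjoint epochs, called rounds. Outside the rounds, $D=I$ and $\zeta=0$.

In round $r$, take $\delta=1/(3r)$, ρ as in (10), and a σ-epoch $[n,N)$ to be chosen below. Since $S_n$ has a density, some Borel function $Y$ of $S_n$ has law $\mu_r$. Put

$$\gamma(t):=\Phi_{t-t(N)}Y.$$

This orbit stays in $\mathcal A$, however long the epoch is. Let $Z_k$ be the ball of radius ρ about $\gamma(t(k+1))$, and define θ as in Lemma 6.

For $k\le\theta$, set $D(k)=I$ and $\zeta_{k+1}=0$. For $\theta<k<N$, set $D(k)=0$ and use (12) with $z_k=\gamma(t(k))$ and $z_k^+=\gamma(t(k+1))$.

By (7), Lemma 6 applies with a constant $b>0$ that depends on $L$ and ρ but not on σ or $n$. Choose $L$, and then σ, so that $P(\theta<N)\ge1-1/r$. Then choose $n$ so large that (9) and (11) apply and $P(G(\rho,2))\ge1-1/r$. The estimates of section 3 are uniform, so these choices depend only on the data.

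On $\{\theta<N\}\cap G(\rho,2)$, (9) gives $\|x_{\theta+1}-z_{\theta+1}\|\le5\rho$. By Lemma 7(b),

$$P(\|x_N-Y\|>7\rho)\le2/r.$$

Each measure in the dense set is therefore a limit law. The set of limit laws is closed, and by (a) all its members are carried by $\mathcal A$. Finally, $\|\zeta_{k+1}\|\le1/r$ in round $r$. □

The next lemma is the main step towards Theorem 2(a). The idea is to choose an epoch so short on the τ clock that jumps able to dislodge the iterate from an attractor are unlikely. If the rate of jumping into its basin is infinite, such an epoch is still long enough to get there.

**Lemma 8** Consider an elliptic scheme that converges in probability to a compact invariant set $A'$. Let $A$ be an attractor with basin $U$, and put $g(x):=\int_U\|z-x\|^{-d-\alpha}dz$. If $\int g\,d\mu=\infty$ for every invariant probability measure μ on $A'$, then the scheme converges in probability to $A$.

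**Proof** Write $A^r$ for the closed $r$-neighbourhood of $A$, and fix $\epsilon>0$.

*Step 1: a visit near $A$ suffices.* Choose $r<\epsilon$ and $T_0\ge1$ such that $\Phi_tA^r\subset A^{\epsilon/2}$ for $t\ge0$ and $\Phi_tA^r\subset A^{r/2}$ for $t\ge T_0$. Applying Lemma 1 on successive blocks of duration in $[T_0,T_0+1]$, we find $\rho_0>0$ with the following property. Suppose that on a sufficiently late epoch $[n,N)$,

$$G(\rho_0,T_0+1)\text{ holds},\qquad\max_{n\le k<N}\|J_k\|\le\rho_0,\qquad\sup_{k>n}\|\zeta_k\|\le\rho_0.\tag{13}$$

Then $x_i\in A^r$ for some $i\in[n,N]$ implies $x_N\in A^\epsilon$.

By (6) and Lemma 5, we can fix $\sigma\le1$ so that (13) has probability at least $1-\epsilon-o(1)$ on σ-epochs. It remains to show that such an epoch is likely to contain a visit to $A^r$.

*Step 2: a uniform lower bound on the rate.* Take compact sets $U_\ell\uparrow U$ and put

$$f_\ell(x):=\int_{U_\ell}\|z-x\|^{-d-\alpha}I\{\|z-x\|>1/\ell\}\,dz.$$

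Each $f_\ell$ is the convolution of a bounded function with an integrable one, so it is bounded and uniformly continuous. Also $f_\ell\uparrow g$.

Let $H>0$. The increasing open sets $\{\mu:\int f_\ell\,d\mu>H\}$ cover the compact set of invariant probability measures on $A'$. One of them therefore covers it, and we fix that $\ell$. There is then $T_2\ge1$ such that

$$\int_0^{T_2}f_\ell(\Phi_tx)\,dt\ge HT_2\qquad\text{for all }x\in A'.\tag{14}$$

Otherwise, a weak limit of occupation measures of longer and longer orbit segments would be an invariant μ with $\int f_\ell\,d\mu\le H$.

*Step 3: the rate along the iterates.* Let $n'$ be the first index with $\tau(n')-\tau(n)\ge\sigma/2$. Cut $[n,n')$ into blocks of duration in $[T_2,T_2+1]$, discarding any remainder. For large $n$ there are at least $\sigma a(n)^{1-\alpha}/(8T_2)$ blocks.

Call a block *good* if its iterates stay within distance 1 of $A'$ and $\sum a(k)f_\ell(x_k)\ge HT_2/2$ over the block. By convergence to $A'$, Lemma 4(b) and (14), each block is good with probability $1-o(1)$, uniformly over blocks. By Markov's inequality, at least half the blocks are good with probability $1-o(1)$. In that case (5) gives

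$$\sum_{k=n}^{n'-1}a(k)^\alpha f_\ell(x_k)I\{\operatorname{dist}(x_k,A')\le1\}\ge c\sigma H,\tag{15}$$

where $c$ depends only on the data.

*Step 4: a jump into the basin.* Call $k$ a *hit* if

$$\operatorname{dist}(x_k,A')\le1,\qquad\|J_k\|>1/\ell,\qquad x_k+J_k\in U_\ell.$$

Let $\pi_k$ be the probability of a hit at $k$ given $\mathcal F_k$. Once $a(k)\le1/\ell$, (7) shows that $\pi_k$ is at least a constant, depending only on the data, times the $k$th summand in (15). Since $(1-\pi)e^\pi\le1$, the process

$$I\{\text{no hit in }[n,j)\}\exp\Big(\sum_{k=n}^{j-1}\pi_k\Big),\qquad j\ge n,$$

is a supermartingale. So the probability of no hit in $[n,n')$ is at most $e^{-c\sigma H}+o(1)$. We take $H$ with $e^{-c\sigma H}\le\epsilon$.

*Step 5: descent after the hit.* Choose $T_3$ with $\Phi_tU_\ell\subset A^{r/2}$ for $t\ge T_3$. Take a small $\rho<1/\ell$, and work on the event

$$G(\rho,T_3+2)\cap\Big\{\sup_{k>n}\|\zeta_k\|\le\rho\Big\},$$

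whose probability tends to one. A hit $k<n'$ is a jump time, so $x_{k+1}$ lies within $3\rho$ of $U_\ell$ when $n$ is large.

Let $j$ be the first index with $t(j)-t(k+1)\ge T_3$. We have $j\le N$ for large $n$, because $t(N)-t(n')\to\infty$. By (ii), $[k+1,j)$ contains no jump time. Lemma 1 therefore gives $x_j\in A^r$, provided ρ is small enough and $n$ is large.

Combining this with Step 1 gives $\limsup_NP(x_N\notin A^\epsilon)\le2\epsilon$. □

**Proof of Theorem 2:** (a) Let $\mathcal I_0$ be the family of components contained in Γ. List the others as $K_1,\dots,K_s$, in such an order that each family $\mathcal I_j:=\mathcal I_0\cup\{K_1,\dots,K_j\}$ is closed under $\rightsquigarrow$. By (A3) of the appendix, these families define attractors

$$\Gamma=A_0\subset A_1\subset\dots\subset A_s=\mathcal A.$$

The scheme converges to $A_s$ by Theorem 1(a). It therefore suffices to verify the hypothesis of Lemma 8 for $A'=A_j$ and $A=A_{j-1}$.

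An invariant probability measure μ on $A_j$ is carried by $A_{j-1}\cup K_j$. On $A_{j-1}$ we have $g=\infty$, because $U$ is a neighbourhood of that set. So we may suppose $\mu(K_j)=1$. The set $U\cup W(K_j)$ is the basin of $A_j$, and hence contains a neighbourhood of $K_j$. It follows that $g\ge q_{K_j}-C$ on $K_j$. Since $K_j$ is not sticky, $\int g\,d\mu=\infty$.

(b) Fix a sticky component $K$. Let $Z$ be the intersection of $\overline{W(K)}$ with a closed ball containing the 1-neighbourhood of $K$. By (A1), $z\rightsquigarrow K$ for all $z\in Z$. Since $q_K$ is finite somewhere on $K$, the set $Z$ has positive volume. For $\rho>0$, put

$$q^\rho(x):=\int_{\mathbb R^d\setminus Z}\|z-x\|^{-d-\alpha}I\{\|z-x\|>\rho\}\,dz.$$

This function is bounded and uniformly continuous. On $K$ we have $q^\rho\le q_K+C$, with $C$ independent of ρ. By (4) and Birkhoff's theorem, there are $p\in K$ and $Q<\infty$ such that

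$$\int_0^sq^\rho(\Phi_tp)\,dt\le Q(1+s)\qquad\text{for all }s\ge0,\ \rho>0.\tag{16}$$

We now describe one round, for given $\delta\le\frac13$ and $y$ with $K\rightsquigarrow y$. Define ρ by (10). Let $T_1$ be large enough in Lemma 2 for both destinations $p$ and $y$. The number $\sigma\le1$ will be chosen below, independently of δ and $y$.

For large $n$, let $n'$ be the first index with $\tau(n')-\tau(n)\ge\sigma$, and $N$ the first with $t(N)\ge t(n')+2T_1$. Then $[n,N)$ is a σ-epoch. Define θ as in Lemma 6, with $Z_k\equiv Z$ and $L=2C_*$, and set $\zeta_{k+1}=0$ for $k\le\theta$. By (7) and Lemma 6,

$$P(\theta<n')\ge\frac{b\sigma}{2(1+b\sigma)},\tag{17}$$

where $b>0$ does not depend on δ or $y$. If $\theta\ge n'$, keep $\zeta=0$ throughout the round. Otherwise use (12) with the following reference, started at $z_{\theta+1}:=x_\theta+J_\theta\in Z$.

- After each start, the reference follows the δ-path of duration $T_1$ to $p$, and then the orbit of $p$. The point $z_k^+$ is its planned position at time $t(k+1)$.
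- At a jump time $k$, it moves to $z_{k+1}=z_k^++J_k$. If $k<n'$ and $z_{k+1}\in Z$, it starts afresh from there. Otherwise the round *fails*, and $\zeta=0$ for the rest of the round.
- Unless the round has failed, at time $t(n')+T_1$ the reference lies in $K\subset Z$. From there it follows the δ-path that reaches $y$ at time $t(N)$.

If $\theta<n'$, the round does not fail, and $G(\rho,2)$ holds, then (9) and Lemma 7(b) give $\|x_N-y\|\le7\rho$.

It remains to bound the probability of failure. A jump time in $[n',N)$ has probability $o(1)$, by (6). Let $\sum'$ denote summation over the indices $k<n'$ at which the reference is running. By the upper bound in (7),

$$P(\text{failure})\le Ca(n)^{\alpha-1}E\Big[{\sum}'a(k)\,q^\rho(z_k^+)\Big]+o(1).\tag{18}$$

For large $n$, uniform continuity bounds each summand by the integral of $q^\rho+1$ along the planned curve over $[t(k),t(k+1)]$. By (16), a stretch of duration $s$ following a start therefore contributes at most

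$$T_1\sup q^\rho+Q+(Q+1)s.$$

By (6), the expected number of stretches is at most $1+C\rho^{-\alpha}$. The first two terms thus contribute $o(1)$ to (18). By (5), the total duration of the stretches is at most $C\sigma a(n)^{1-\alpha}I\{\theta<n'\}$. Hence

$$P(\text{failure})\le C_1(Q+1)\,\sigma\,P(\theta<n')+o(1),$$

where $C_1$ depends only on the data. Choose σ with $C_1(Q+1)\sigma\le\frac12$. By (17) and Lemma 5, every sufficiently late round satisfies

$$P(\|x_N-y\|\le7\rho)\ge c_K:=\frac{b\sigma}{5(1+b\sigma)},$$

uniformly over elliptic schemes. The constant $c_K$ does not depend on δ or $y$.

Finally, let $y_r$ run through a countable dense subset of Γ, each point appearing infinitely often. Perform successive, sufficiently late rounds with $y=y_r$, $\delta=1/(3r)$ and a sticky $K\rightsquigarrow y_r$. Put $\zeta=0$ between rounds. The claim follows with $c=\min_Kc_K$. □

**Proof of the Corollary:** If every sticky component is an attractor, then Γ is the union of the attracting components, and Theorem 2(a) applies. Conversely, if all elliptic schemes converge to $\mathcal C$, then Theorem 2(b) gives $\Gamma\subset\mathcal C$. The attractor Γ is then a finite disjoint union of components. By its stability, an orbit starting close to one of these components cannot approach another. Each of them is therefore an attractor. □

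## 5 Failure of convergence in the absence of the error term

The constructions above use feedback through $\zeta_n$. Convergence to the critical points can also fail with no error term and no feedback.

**Theorem 3** There is a smooth Morse function $F$ on $\mathbb R^2$, with $\nabla^2F$ and $\nabla F(x)-x$ bounded, with the following property. For any α, $\{a(n)\}$ and $x_0$ as in section 1, there are deterministic gains $D(n)$ such that the scheme

$$x_{n+1}=x_n+a(n)[-\nabla F(x_n)+D(n)S_{n+1}]$$

satisfies $\limsup_nP(\|\nabla F(x_n)\|\ge c)>0$ for some $c>0$. The gains equal $\operatorname{diag}(0,1)$, except along an arbitrarily sparse sequence of times at which they equal $\operatorname{diag}(1,0)$.

**Proof** Write $x=(u,v)$ and set

$$F(u,v):=f(v)+\tfrac12u^2-\chi(v)\,r^2\phi(u/r),$$

where the three smooth functions are chosen as follows.

- $f$ is even, equals $\frac12(|v|-1)^2$ for $|v|\ge\frac12$, and has only the nondegenerate critical points $0,\pm1$.
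- χ equals 0 for $v\le\frac14$ and 1 for $v\ge\frac12$.
- φ is even, equals $u^2$ on $[-1,1]$ and is constant outside a compact set, and $\frac12u^2-\phi(u)$ is Morse.

For small $r>0$, we have $\partial_vF\ne0$ on the strip $\frac14\le v\le\frac12$. On either side of the strip, $F$ is a sum of Morse functions of $u$ and of $v$. So $F$ has the stated regularity, and (3) holds for $h=-\nabla F$.

We again work in successive rounds. Take $\rho=\frac1{20}$ and a small $\sigma'\in(0,1]$. Starting from a large $n$, let $n_1,n_2,n_3$ be the successive first indices at which τ has advanced by at least $1$, $1$ and $\sigma'$. The only exceptional gain in the round is $D(n_3)=\operatorname{diag}(1,0)$. Put

$$P_k:=a(n_3)\prod_{n_3<i<k}(1+a(i)),$$

and let $N$ be the first $k>n_3$ with $P_k\ge r/8$. Then $P_N\le r/4$ and $t(N)-t(n_3)=O(\log n)$. So $[n,N)$ is a 2-epoch for large $n$.

Apply Lemma 6 with $L=2C_*$ and $Z_k\equiv\mathbb R\times[-1-\rho,-1+\rho]$. The one-dimensional form of (7) gives $P(\theta<n_1)\ge c$. On $\{\theta<n_1\}$, consider the further event that:

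- there is exactly one jump time $j$ in $(\theta,N)$;
- $j\in[n_2,n_3)$, and the second coordinate of $J_j$ lies in $[2-\rho,2+\rho]$;
- the first coordinate of $S_{n_3+1}$ lies in $[2,3]$.

The $J_k$ are independent. Given $\mathcal F_{\theta+1}$, this event therefore has probability at least

$$c\sum_{j=n_2}^{n_3-1}a(j)^\alpha\prod_{k=n}^{N-1}\big(1-Ca(k)^\alpha\big)\ge c\sigma'.$$

We intersect it with $G(\rho,2)$. By Lemma 5, the resulting event has probability bounded away from zero for all large $n$. We work on this event.

When $|v_k\mp1|\le\frac12$, the drift of $v_k$ is $-(v_k\mp1)$. By (9), $|v_{\theta+1}+1|\le5\rho$. Induction with Lemma 7(a) gives $|v_k+1|\le7\rho$ for $\theta<k\le j$. Then $|v_{j+1}-1|\le8\rho$, and the same argument gives $|v_k-1|\le10\rho=\frac12$ for $j<k\le N$.

For $\theta<k<n_2$ we thus have $u_{k+1}=(1-a(k))u_k$. At every step with gain $\operatorname{diag}(0,1)$ we have $|u_{k+1}|\le(1+\Lambda a(k))|u_k|$, because $\partial_uF(0,v)=0$. Using (5),

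$$|u_{n_3}|\le C\exp\Big(-[t(n_2)-t(n_1)]+\Lambda[t(n_3)-t(n_2)]\Big)\le C\exp\big(-(1-C\sigma')a(n)^{1-\alpha}\big),$$

where $C$ does not depend on $\sigma'$. Fix $\sigma'$ with $C\sigma'\le\frac12$. Then $u_{n_3}=o(a(n_3))$, so $\omega:=u_{n_3+1}/a(n_3)$ lies in $[1,4]$ for large $n$.

For $v\ge\frac12$ and $|u|\le r$, we have $-\partial_uF=u$. By induction, $u_k=\omega P_k\le r$ for $n_3<k\le N$. Hence $\|\nabla F(x_N)\|\ge u_N\ge r/8$. The rounds may be placed as far apart as we please. □

## 6 A sticky saddle

Let $k>1$. Near the origin of $\mathbb R^2$, put

$$X:=|u|^{2k},\qquad Y:=v^2-2X,\qquad F(u,v):=Y^3-YX^2+X^3.$$

This expression has no critical point other than the origin. Indeed, $\frac u{2k}\partial_uF+\frac v2\partial_vF=3F$, so $F=0$ at any critical point. If $v=0$, then $F=-5X^3$ forces $u=0$. If $v\ne0$, then $\partial_vF=0$ gives $X^2=3Y^2$, and so $F=X^3-2Y^3$. This vanishes only when $X=Y=0$, which contradicts $v\ne0$.

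Extend $F$ from the unit disc to a $C^2$ function that equals $\|x\|^2$ outside a compact set and whose other critical points are nondegenerate. Take $h=-\nabla F$.

**Proposition** The origin is not an attractor. It is sticky if and only if $k>1+\alpha$.

**Proof** We work in the unit disc. On the curve $Y=0$, away from the origin, the flow satisfies

$$\dot Y=4v^2X^2+10\Big(\frac{dX}{du}\Big)^2X^2>0.$$

So orbits cannot leave $\{Y\ge0\}$ while they are in the disc. On this set $F\ge\frac13(Y^3+X^3)$, and $F$ does not increase along orbits. Orbits starting in $\{Y\ge0\}$ close to the origin therefore stay close to it, and converge to it.

On the other hand, if $u\ne0$ and $v^2\le X/2$, then $Y/X\in[-2,-\frac32]$. This gives $F<0$, so the orbit cannot converge to the origin.

Near the origin, the complement of $W(\{0\})$ thus contains the cusp $\{|v|<|u|^k/\sqrt2\}$ and is contained in the cusp $\{|v|<\sqrt2\,|u|^k\}$. Hence $q_{\{0\}}(0)<\infty$ exactly when $\int_0^1u^{k-2-\alpha}du<\infty$. □

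For $k=3$, the function $F$ is a polynomial near the origin, and its saddle is sticky for every $\alpha\in(1,2)$. For $k=\frac52$, the Corollary gives a threshold in the tail index. If $\alpha\ge\frac32$, every elliptic scheme converges in mean to the local minima of $F$. If $\alpha<\frac32$, some scheme with $D(n)\equiv I$ does not even converge in probability to the critical points.

## 7 Miscellaneous remarks

1. *Smaller stepsizes:* If $\frac1\alpha<\kappa\le1$, then (6) shows that $\sum_kJ_k$ converges a.s. On the event that the iterates are bounded, the pathwise theory of [2] applies and gives convergence to $\mathcal C$. This is why we restrict to $\kappa\le1/\alpha$.

2. *Infinitely many components:* Theorem 1 and Lemma 8 do not require finitely many components. They show, for instance, that an elliptic scheme converges in mean to any attractor whose basin has full Lebesgue measure. We have not identified the analogue of Γ for a general flow.

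3. *Other noise laws:* The fractional noise enters only through Lemma 3. Of the law of $S_n$ we used only its symmetry and the two-sided density bound. That bound fails for stable noise with independent coordinates when $d\ge2$, and Theorem 2 is not claimed in that case.

4. *The role of the error term:* Theorems 1 and 2 are sharp over the stated classes of schemes, in which $\zeta_n$ may vanish arbitrarily slowly, as in [1]. The bad times in our constructions are sparse, and a particular scheme may converge to a smaller set. For elliptic schemes with $\zeta\equiv0$, Theorem 2(a) still holds, but we do not determine the smallest possible limit set.

## Appendix: Chain recurrence

The flow extends to the one-point compactification of $\mathbb R^d$, and by (3) the point at infinity is a repeller. Conley's theory ([10], Chapter II; see also [2], section 5) therefore applies. We use the following facts.

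**(A1)** The relation $\rightsquigarrow$ is closed and transitive, and it partially orders the components. These are compact invariant subsets of $\mathcal A$. The forward limit set of any $x$ lies in a single component $K$, and $x\rightsquigarrow K$. The backward limit set of any $y\in\mathcal A$ lies in a single component $K$, and $K\rightsquigarrow y$. By Poincaré recurrence, every invariant probability measure is carried by $\mathcal C$.

**(A2)** An attractor is Liapunov stable. Its basin is open, and it attracts compact subsets of the basin uniformly. A nonempty finite intersection of attractors is an attractor. For a compact invariant set $X$, the set $\{y:x\rightsquigarrow y\text{ for some }x\in X\}$ is the intersection of the attractors containing $X$.

An attractor consists of the points of $\mathcal A$ whose backward limit set lies in it, so it is determined by the components it contains. If there are finitely many components, there are thus finitely many attractors, and (A2) gives the following.

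**(A3)** Suppose there are finitely many components. Let $\mathcal I$ be a nonempty family of them that is closed under $\rightsquigarrow$, meaning that $K\in\mathcal I$ and $K\rightsquigarrow K'$ imply $K'\in\mathcal I$. Then $\{y:K\rightsquigarrow y\text{ for some }K\in\mathcal I\}$ is an attractor. It contains exactly the components in $\mathcal I$, and its basin is $\bigcup_{K\in\mathcal I}W(K)$.

In particular, a component that leads to no other is an attractor. So sticky components exist, and Γ is the smallest attractor containing them.
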